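# The Square-Root Price of Corruption Fails in Large Games, Even When the Game Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

When players deviate from a prescribed learning algorithm by a total amount $C$, existing guarantees charge the other players a regret proportional to $\sqrt C$, plus a term polynomial in the number of players $n$. That term looks like the cost of learning the game. We show that it remains when there is nothing to learn.

For large $n$ and $1\le C\le n$, we construct a game in which one player has at most $n^3$ actions and all others have two. Deviations of that player alone force expected regret $\Omega(\min\{C,\ n^{1/6}C^{1/3}/\log^3 n\})$ within $n$ rounds. This holds for all dynamics in which each player observes only its own utility vectors, even if the players know the game and $C$ and share randomness. Regret is measured on the suggested strategies, so the deviator's self-inflicted loss is not counted.

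For suitably large but polynomial action sets and horizons, two tight statements about anytime regret follow. Ignoring the corruption is minimax optimal up to $C\approx n^{1/4}$, and the square-root rate begins only at $C\approx n$. In contrast, in a known game with exact observations, a known number $D$ of deviations to pure actions costs only $\widetilde O(\sqrt D)$.

## 1 Introduction

Optimistic algorithms have small regret in self-play because each player can predict its next utility vector (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015). With $n$ players and $m$ actions each, the regret can be kept at $O(\sqrt n\log m)$ for any number of rounds $T$ (Soleymani and Piliouras, 2026). These guarantees assume that everyone follows the algorithm.

Tsuchiya, Ito and Luo (2025) removed this assumption by introducing the *corrupted regime*. If the played strategies differ from the suggested ones by a total of $C$, their dynamics give each compliant player swap regret
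$$O\Big(nm^{5/2}\log T+\sqrt{C(nm^2+m^{5/2})\log T}\Big).$$
They also prove an $\Omega(\sqrt C)$ lower bound in a two-player game. These results suggest that regret has two separate sources: a cost of learning the game, which grows with $n$, and a cost of corruption, which is about $\sqrt C$.

This reading can be tested by telling the players the game. Without corruption, they can then play a Nash equilibrium and have no regret. We ask whether they can also keep the cost of corruption near $\sqrt C$.

**Our contributions** We show that they cannot. Let $\mathcal R(C)$ be the minimax regret over known games with $n$ players and at most $m$ actions each. Here regret is maximized over players and over rounds $t\le T$, and each player observes only its own utility vectors.

**Theorem 1** (Informal version of Theorem 4). *For large $n$, $m\ge n^3$, $T\ge n$ and $1\le C\le n$,*
$$\mathcal R(C)=\Omega\big(\min\{C,\ n^{1/6}C^{1/3}/\log^3 n\}\big).$$
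*One deviating player suffices, and no observation needs to be corrupted.*

The deviator in our game has a dominant action. If its algorithm suggests that action, the bound applies to the average positive regret of the compliant players. It also holds for swap regret and for players who do not know the game.

**Theorem 2** (Informal version of Theorem 3). *In known games with known $C$, we have $\mathcal R(C)\le\min\{2C,\ \widetilde O(\sqrt n+\sqrt C)\}$. The polynomial dependence on $n$ disappears if the corruption consists of a known number of deviations to pure actions, or if all observations are public.*

For polynomial $m\ge n^3$ and $T\ge n$, these bounds show that the best additive term in a guarantee of the form $h+\widetilde O(\sqrt C)$ is $h=\widetilde\Theta(\sqrt n)$. This is so even though the regret without corruption can be zero. We do not determine the exact rate for $n^{1/4}\ll C\ll n$.

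**Table 1:** Bounds on $\mathcal R(C)$ up to logarithmic factors, for $m\ge n^3$ and $T\ge\max\{n,C\}$, both polynomial in $n$.

| Corruption | Lower bound of Tsuchiya et al. (2025) | Lower bound here | Upper bound here |
|---|---|---|---|
| $1\le C\le n^{1/4}$ | $\sqrt C$ | $C$ | $C$ |
| $n^{1/4}\le C\le n$ | $\sqrt C$ | $n^{1/6}C^{1/3}$ | $\min\{C,\sqrt n\}$ |
| $C\ge n$ | $\sqrt C$ | $\sqrt C$ | $\sqrt C$ |

**Techniques** In a known game, all uncertainty must come from the deviation. We let the deviator transmit a long secret message through the actions of compliant players. The difficulty is that their algorithms may be designed to block the transmission, for example by ignoring weak signals or by masking them with shared randomness.

Two devices overcome this. A random offset makes every low-regret response linear on average. A code with a short hidden key prevents masking. The decoded message then determines the utilities of another group of players, who can learn only $O(\log n)$ bits of it per round.

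**Related work** Tsuchiya, Luo and Ito (2026) give scale-invariant corrupted dynamics with the same square-root dependence. Tsuchiya (2026) determines the minimax regret of deterministic dynamics in uncorrupted matrix games. That lower bound hides the payoff matrix, so it does not apply to known games. Dagan et al. (2026) prove lower bounds specific to optimistic Hedge. We know of no earlier lower bound for known games that grows with $n$.

Several of our tools are classical. The random offset is dithering (Schuchman, 1964). Keyed codes against a jammer, and the reduction to a short key, come from arbitrarily varying channels (Blackwell et al., 1960; Ahlswede, 1978). Revealing hidden directions one after another follows Nemirovski (1994).

## 2 Preliminaries

**Notation and conventions** We write $[n]=\{1,\dots,n\}$ and $[y]_+=\max\{y,0\}$. The probability simplex is $\Delta_m$, and $e_a$ is the point mass on $a$. Logarithms are natural, and $\operatorname{sgn}0=1$. The symbol $\lesssim$ hides universal constants. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\log(nmT)$.

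### 2.1 Multi-player general-sum games

Player $i\in[n]$ has $m_i\le m$ actions and a utility function $u_i$ with values in $[-1,1]$. If the mixed profile $x^{(t)}$ is played in round $t$, the utility vector of player $i$ is
$$u_i^{(t)}(a)=\mathbb E_{a_{-i}\sim x_{-i}^{(t)}}[u_i(a,a_{-i})].$$

### 2.2 Optimistic Hedge

Given predictions $\mu^{(t)}$ and a rate $\eta>0$, optimistic Hedge plays $x^{(t)}(a)\propto\exp\big(\eta(\mu^{(t)}(a)+\sum_{s<t}u^{(s)}(a))\big)$. For all utility and prediction sequences, its regret after any round $t$ is at most
$$\frac{\log m}{\eta}+\eta\sum_{s\le t}\|u^{(s)}-\mu^{(s)}\|_\infty^2 \tag{1}$$
(Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015).

## 3 The Corrupted Regime in Known Games

We use the protocol of Tsuchiya et al. (2025). Round $t$ has three steps.

1. The algorithm of each player $i$ outputs a suggestion $\widehat x_i^{(t)}$.
2. An adversary, who sees the suggestions, chooses the played strategies $x_i^{(t)}$.
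3. Player $i$ receives $\widetilde u_i^{(t)}\in[-1,1]^{m_i}$, a possibly altered copy of $u_i^{(t)}$.

The corruption in round $t$ is
$$c^{(t)}=\sum_i\big(\|x_i^{(t)}-\widehat x_i^{(t)}\|_1+\|\widetilde u_i^{(t)}-u_i^{(t)}\|_\infty\big).$$
The adversary has *budget* $C$ if $\sum_tc^{(t)}\le C$ on every run. We measure
$$\mathrm{Reg}_i^t=\max_{x^*\in\Delta_{m_i}}\sum_{s\le t}\langle x^*-\widehat x_i^{(s)},\widetilde u_i^{(s)}\rangle ,$$
which is $\mathrm{Reg}^t_{\widehat x_i,\widetilde u_i}$ in their notation. For a compliant player with exact observations, this is the usual regret.

**Definition 1** (Game-aware dynamics). Dynamics are *game-aware* if $\widehat x_i^{(t)}$ is a measurable function of $\widetilde u_i^{(1)},\dots,\widetilde u_i^{(t-1)}$ and a random variable $\omega$ shared by all players. These functions may depend arbitrarily on the game, $T$ and $C$.

For fixed $n,m,T$, define
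$$\mathcal R(C)=\sup_{\text{games}}\ \inf_{\text{game-aware dynamics}}\ \sup_{\text{adversaries with budget }C}\ \mathbb E\Big[\max_{i,\ t\le T}\mathrm{Reg}_i^t\Big].$$

## 4 Corrupted Learning Dynamics in Known Games

We first give the upper bounds against which the lower bound is measured.

**Theorem 3** (Upper bounds). *Let $T\ge2$, $C>0$ and $\alpha=\max\{1,\log m\}$. For every game, each of the following bounds on $\max_{i,\,t\le T}\mathrm{Reg}_i^t$ is achieved by some deterministic dynamics. In (i)–(iii) they are game-aware.*

*(i) $2C$, against budget $C$.*

*(ii) $O(\alpha\sqrt{n\log T}+\sqrt{\alpha C})$, against budget $C$.*

*(iii) $4\sqrt{\alpha D\log(nmT+1)}$, for known $D\ge1$, if observations are exact, at most $D$ pairs $(i,t)$ have $x_i^{(t)}\ne\widehat x_i^{(t)}$, and each such $x_i^{(t)}$ is pure.*

*(iv) $\sqrt{8\alpha C}$, against budget $C$, if the players know the game and also see one another's past observations.*

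Part (ii) adapts two ideas of Soleymani and Piliouras (2026): a potential with polynomial tails, and a measure of movement that adds over independent players. It is proved in Appendix A. Part (iv) uses clairvoyant multiplicative weights (Piliouras et al., 2022), and part (iii) combines it with halving (Littlestone, 1988). We make no claim of computational efficiency.

*Proof of (i), (iii) and (iv).* Let $\widehat u_i^{(t)}$ be the utility vector at the suggested profile. The $\ell_1$ distance between product distributions is at most the sum of the distances between their factors. Hence
$$\|\widetilde u_i^{(t)}-\widehat u_i^{(t)}\|_\infty\le\min\{2,c^{(t)}\}. \tag{2}$$
Suggesting a fixed Nash equilibrium therefore gives (i).

For (iv), Brouwer's theorem gives in each round a profile in which every player follows optimistic Hedge with prediction $\widehat u_i^{(t)}$. The players select the same such profile from the public history. By (2), the squared prediction errors sum to at most $2C$. Optimizing $\eta$ in (1) gives the bound.

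For (iii), a *scenario* lists at most $D$ deviations, each as a triple (player, round, action). There are $M\le(nmT+1)^D$ scenarios. We define the dynamics on all of them by induction on $t$.

For each player, partition the scenarios into cells according to its observations before round $t$. Assigning a suggestion to every player and cell determines, continuously, the round-$t$ utility vectors in every scenario. Let the prediction of a cell be the average of that player's vectors over the cell. By Brouwer's theorem, there is an assignment in which every suggestion is the optimistic Hedge strategy for its cell's history and prediction.

Every run coincides with the run of some scenario. Suppose that a fraction $q_t$ of a player's current cell produces the vector it actually observes. Its squared prediction error is then at most $4(1-q_t)^2\le4\log(1/q_t)$. The true scenario stays in the cell, so $\prod_tq_t\ge1/M$. Optimizing (1) gives $4\sqrt{\alpha\log M}$. ∎

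## 5 Lower Bounds

**Theorem 4** (Lower bound in a known game). *There is a universal $n_0$ such that the following holds for all $n\ge n_0$ and $C\in[1,n]$. Let*
$$B=\min\{C,\ n^{1/6}C^{1/3}/\log^3n\}.$$
*There are a round $T_0\le n$ and an $n$-player game, with at most $n^3$ actions for player 1 and two for every other player, with this property. Against any game-aware dynamics, some adversary with budget $C$ that alters only player 1's strategies achieves*
$$\mathbb E\Big[\max\Big\{\mathrm{Reg}_1^{T_0},\ \frac1n\sum_{i\ne1}[\mathrm{Reg}_i^{T_0}]_+\Big\}\Big]\ge\frac{B}{20000}.$$
*Player 1 has a dominant action. Its regret is nonnegative, and is zero if that action is always suggested.*

**Corollary 5.** *Let $m\ge n^3$ and $T\ge\max\{n,C\}$ be polynomial in $n$, and let $n\to\infty$.*

*(a) If $1\le C\le n^{1/4}/\log^5n$, then $\mathcal R(C)=\Theta(C)$.*

*(b) If $C=n^a$ for a fixed $a>0$, then $\mathcal R(C)=\widetilde\Theta(\sqrt C)$ if and only if $a\ge1$.*

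*(c) A bound $\mathcal R(C)\le h+\widetilde O(\sqrt C)$ for all $C\in[1,n]$ holds with $h=\widetilde O(\sqrt n)$ and requires $h=\widetilde\Omega(\sqrt n)$.*

*Proof.* The upper bounds are Theorem 3(i) and (ii). In (a), we have $B=C$. In (b) with $a<1$, the ratio $B/\sqrt C$ grows polynomially in $n$.

For $a\ge1$, the standard $\Omega(\sqrt C)$ bound applies. Let player 1 play independent uniform signs $a_1$ for $\lfloor C/2\rfloor$ rounds, and give player 2 the utility $a_1a_2$.

For (c), suppose the coefficient of $\sqrt C$ is at most $\log^kn$. At $C=n/\log^{6k+24}n$ we have $B=\sqrt C\log^{k+1}n$, which forces $h\ge\sqrt C$ for large $n$. ∎

The rest of this section proves Theorem 4. All asymptotic statements are uniform in $C\in[1,n]$. Put $L=\log n$, and call a quantity *negligible* if it is $e^{-\Omega(L^2)}$.

### 5.1 Parameters and the code

Choose powers of two $N$ and $K$ with
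$$n/8<N\le n/4,\qquad K\le (nC^2)^{1/3}/L^3<2K.$$
The message will have $K$ bits. Set
$$Q=\Big\lfloor\frac{\sqrt{n/K}}{L}\Big\rfloor,\quad T_0=\Big\lfloor\frac K{15L}\Big\rfloor,\quad \rho=\frac1{2\sqrt{KL}},\quad \Lambda=\frac{\sqrt K}{Q},\quad \delta=\frac B{16T_0}.$$
For large $n$, these satisfy
$$\frac N{KQ^2}\ge\frac{L^2}8,\qquad N\rho^2\ge\frac{L^2}{32},\qquad \rho T_0\ge\frac B{90}, \tag{3}$$
$$\delta(1+\Lambda)T_0\le C/8,\qquad \delta(1+\Lambda)=o(1). \tag{4}$$

To check this, note that $n^{1/3}/(2L^3)\le K\le n/L^3$. Thus $Q\ge\sqrt{n/K}/(2L)$ and $T_0\ge K/(30L)$, and (3) follows by substitution. Also $\Lambda\le2LK/\sqrt n$, so $B\Lambda\le2C/L^5$. With $B\le C$, this gives the first part of (4). With $B/T_0\le90\rho=o(1)$ and $T_0\ge C/(60L^4)$, it gives the second.

The code has $S=n^2$ *seeds*. Seed $s$ specifies a word $\pi^s\in\{\pm1\}^N$ and, for each $j\in[N]$, an index, a sign and an offset:
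$$g_j^s\in[K],\qquad \sigma_j^s\in\{\pm1\},\qquad h_j^s\in\{-1+(2l-1)/Q:\ l\in[Q]\}.$$
A message $\theta\in\{\pm1\}^K$ is encoded as the $N$ numbers
$$\xi_j(s,\theta)=h_j^s+\sigma_j^s\theta_{g_j^s}/Q\ \in\ \Xi:=\{-1+2l/Q:\ l=0,\dots,Q\}.$$

For $b\in\{\pm1\}^N$, let $Z_k^s(b)=\sum_{j:\,g_j^s=k}\sigma_j^sb_j$, and put $\tau=N/(4KQ)$. The decoder reads $p,b\in\{\pm1\}^N$. If some $\pi^s$ is within Hamming distance $N/10$ of $p$, and $|Z_k^s(b)|\ge\tau$ for all $k$, it outputs
$$\mathrm{Dec}(p,b)=(\operatorname{sgn}Z_k^s(b))_{k\in[K]}.$$
Otherwise it outputs $\bot$. The words will be far apart, so $s$ is unique.

The next lemma says that the code survives any coordinatewise response that is mostly correct at the two extreme inputs.

**Lemma 6.** *The seeds can be chosen so that the following hold.*

*(a) For every product distribution of $(p,b)$, there is $w\in\{\pm1\}^K$ such that $\Pr[\mathrm{Dec}(p,b)\notin\{w,\bot\}]$ is negligible.*

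*(b) Let $f_1,\dots,f_N:\Xi\to\{\pm1\}$ satisfy*
$$\Gamma(f):=\frac1{2N}\sum_j\big(f_j(1)-f_j(-1)\big)\ge\frac12 .$$
*For every $\theta$, all but at most $S/100$ seeds $s$ satisfy $\theta_kZ_k^s(b)\ge\tau$ for all $k$, where $b_j=f_j(\xi_j(s,\theta))$.*

*Proof.* Draw all words, indices, signs and offsets independently and uniformly. By the Hoeffding and Chernoff bounds, two properties hold except with negligible probability. The words are at pairwise distance at least $2N/5$, and every set $\{j:g_j^s=k\}$ has at most $2N/K$ elements.

These properties imply (a). By the triangle inequality, at most one word has expected distance less than $N/5$ from $p$. Call its seed $s^*$, choosing $s^*=1$ if there is none. Each other word is within distance $N/10$ of $p$ with probability at most $e^{-N/50}$. Put $w_k=\operatorname{sgn}\mathbb E Z_k^{s^*}(b)$. Hoeffding's inequality and (3) give
$$\Pr[w_kZ_k^{s^*}(b)\le-\tau]\le e^{-\tau^2K/(4N)}\le e^{-L^2/512}.$$
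A union bound over seeds and indices proves (a).

For (b), fix $f,\theta,s,k$. Then $\theta_kZ_k^s(b)$ is the sum of the independent variables
$$Y_j=\mathbf 1[g_j^s=k]\;\theta_k\sigma_j^s\,f_j(h_j^s+\theta_k\sigma_j^s/Q).$$
Averaging over the sign and then telescoping over the offset gives
$$\mathbb EY_j=\frac1{2K}\,\mathbb E\big[f_j(h_j^s+1/Q)-f_j(h_j^s-1/Q)\big]=\frac{f_j(1)-f_j(-1)}{2KQ}.$$
The sum therefore has mean $N\Gamma(f)/(KQ)\ge2\tau$ and variance at most $N/K$. By Bernstein's inequality, it is below $\tau$ with probability at most $e^{-\tau^2K/(3N)}\le e^{-L^2/384}$.

So for fixed $(f,\theta)$, the seeds fail independently, each with a negligible probability $q$. More than $S/100$ of them fail with probability at most $2^Sq^{S/100}\le2^{-S}$. There are at most $2^{N(Q+1)+K}\le2^{n^{3/2}}$ pairs $(f,\theta)$. A union bound finishes the proof. ∎

### 5.2 The game

Besides player 1, there are $N$ *pilots*, $N$ *relays* and $N$ *targets*. Their action profiles are $p,b,z\in\{\pm1\}^N$, respectively. The pilots carry the seed and the relays carry the message. Any remaining players have zero utility and affect nobody.

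Player 1 receives utility $1$ for a default action $\circ$ and $-1$ for every other action. Its action $d$ sends each other player a *signal* $\varphi(d)$, given in the table below. Here $V$ consists of the rows of a $K\times K$ Hadamard matrix and their negatives.

| Action $d$ | Pilot $j$ | Relay $j$ | Target $j$ |
|---|---|---|---|
| $\circ$ | $0$ | $0$ | $0$ |
| $\oplus$ or $\ominus$ | $0$ | $+1$ or $-1$ | $0$ |
| $s\in[S]$ | $\pi_j^s$ | $h_j^s$ | $0$ |
| $(s,v)\in[S]\times V$ | $0$ | $\sigma_j^sv_{g_j^s}$ | $0$ |
| $(i,\pm)$ with $i\in[N]$ | $0$ | $0$ | $\pm\mathbf 1[j=i]$ |

Player 1 has $3+S+2KS+2N\le n^3$ actions. The utility of a pilot or relay is its action times its signal.

To define the targets' utilities, take distinct rows $H_1,\dots,H_K$ of an $N\times N$ Hadamard matrix. Let
$$\beta_k(z)=\langle H_k,z\rangle/N,\qquad \gamma=\rho/20,\qquad \psi(y)=\min\{1,\ e^{-2L(y-\gamma)/\gamma}\}.$$
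Given $w\in\{\pm1\}^K$, consider a *scan* that visits $k=1,\dots,K$ in order. On reaching $k$, it stops with probability $\psi(w_k\beta_k(z))$. It therefore stops at $k$ with probability
$$\lambda_k(w,z)=\psi(w_k\beta_k(z))\prod_{l<k}\big(1-\psi(w_l\beta_l(z))\big).$$
Write $z_{-i}$ for $z$ with coordinate $i$ set to zero, and define
$$F_i(w,z)=\sum_k\lambda_k(w,z_{-i})\,w_kH_k(i),\qquad F_i(\bot,z)=0.$$
This lies in $[-1,1]$ and does not depend on $z_i$. Target $i$, whose signal is $\varphi_i(d)$, has utility
$$\tfrac12z_i\big(F_i(\mathrm{Dec}(p,b),z)+\varphi_i(d)\big).$$

**Lemma 7.** *(a) Suppose $z^*\in[-1,1]^N$ satisfies $\beta_k(z^*)=\rho\theta_k$ for all $k$. Then for all $w\in\{\pm1\}^K$ and $z\in\{\pm1\}^N$,*
$$\frac1N\sum_i(z_i^*-z_i)F_i(w,z)\ \ge\ \rho\sum_k\lambda_k(w,z)w_k\theta_k-\frac\rho5 .$$

*(b) Let $z$ have a product distribution with mean $\bar z$, and suppose $w_k\beta_k(\bar z)\le0$. Except with negligible probability over $z$, the scans for $(w,z)$ and for every $(w,z_{-i})$ surely stop at or before $k$.*

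*Proof.* (a) Replacing $z$ by $z_{-i}$ changes each $\log\psi(w_k\beta_k)$ by at most $y=2L/(\gamma N)=o(1)$. Run the two scans with the same uniform random numbers. They first disagree at $k$ with probability at most $(e^y-1)\lambda_k(w,z)$. Hence
$$\|\lambda(w,z)-\lambda(w,z_{-i})\|_1\le2(e^y-1)\le4y.$$
By (3), $8y=320L/(\rho N)=o(\rho)$. The left side of (a) is therefore at least
$$\sum_k\lambda_k(w,z)\,w_k\big(\rho\theta_k-\beta_k(z)\big)-o(\rho).$$
If $w_k\beta_k(z)>2\gamma$, then $\lambda_k(w,z)\le n^{-2}$. Thus $\sum_k\lambda_k(w,z)w_k\beta_k(z)\le2\gamma+K/n^2=\rho/10+o(\rho)$, which proves (a).

(b) By Hoeffding's inequality, $w_k\beta_k(z)\le\gamma/2$ except with probability $e^{-N\gamma^2/8}$. This probability is negligible by (3). Since $1/N\le\gamma/2$, all the stopping probabilities at $k$ then equal $1$. ∎

### 5.3 The adversary

A *plan* is a possibly random sequence $y^{(1)},\dots,y^{(T_0)}$ of strategies for player 1, drawn independently of $\omega$. We use three plans. In each, all unassigned mass goes to $\circ$.

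The two *test plans* put mass $\delta$ in every round on $\oplus$ and on $\ominus$, respectively.

The *main plan* draws $s\in[S]$, $\theta\in\{\pm1\}^K$ and $\zeta_i^{(t)}\in[-1,1]$ independently and uniformly. The coefficients of $\theta$ in the $K\times K$ Hadamard basis have $\ell_2$ norm $1$, and hence $\ell_1$ norm at most $\sqrt K$. Since $V=-V$, some distribution $q_\theta$ on $V$ has mean $\theta/\sqrt K$. With $\nu=1/(n^2N)$, the strategy $y^{(t)}$ puts

- mass $\delta$ on $s$;
- mass $\delta\Lambda q_\theta(v)$ on each $(s,v)$;
- mass $\nu(1\pm\zeta_i^{(t)})/2$ on each $(i,\pm)$.

The expected signal is then $\delta\pi_j^s$ for pilot $j$, $\delta\xi_j(s,\theta)$ for relay $j$, and $\nu\zeta_i^{(t)}$ for target $i$. By (4) and $T_0/n^2\le C/8$, all three plans are well defined and satisfy $\sum_t\|y^{(t)}-e_\circ\|_1\le C/2$.

In the *forced run* of a plan, player 1 plays the plan and everyone else complies. Let $X$ be the value of $\frac1n\sum_{i\ne1}[\mathrm{Reg}_i^{T_0}]_+$ in this run.

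The actual adversary follows the plan in round $t\le T_0$ as long as
$$\mathrm{Reg}_1^t=\sum_{t'\le t}\|\widehat x_1^{(t')}-e_\circ\|_1\le C/2,$$
and makes no deviation afterwards. By the triangle inequality, it has budget $C$. Either $\mathrm{Reg}_1^{T_0}>C/2$, or its run equals the forced run. Theorem 4 therefore follows once we refute the following assumption:
$$\mathbb E[\min\{C/2,X\}]\le B/20000\quad\text{for all three plans.} \tag{5}$$

### 5.4 Regret analysis

Consider the forced run of the main plan. Let $P_t$ be the probability that $\mathrm{Dec}(p,b)=\theta$ under the mixed profile of round $t$. Let $\bar z^{(t)}$ be the targets' mean action in that round.

We first show that low regret forces the message through.

**Lemma 8.** *Under (5), $\mathbb E\big[\frac1{T_0}\sum_t(1-P_t)\big]\le1/16$.*

*Proof.* In each forced run, a pilot or relay has a constant expected signal $\delta\xi$ with $|\xi|\le1$. Its regret lies in $[0,2\delta T_0]\subseteq[0,C/2]$. So the contribution of either group to $X$ is at most $\min\{C/2,X\}$. By (5) and $n/N\le8$, the group's expected average regret is at most $8B/20000$.

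When $\xi=\pm1$, the regret equals $2\delta$ times the sum over rounds of the probability of playing $-\xi$. Recall that $2\delta T_0=B/8$. The expected probability of this error, averaged over the group and the rounds, is thus at most $\kappa:=64/20000$. This applies to the pilots in the main plan and to the relays in both test plans.

Let $t$ be uniform on $[T_0]$. By Markov's inequality, $p$ is farther than $N/10$ from $\pi^s$ with probability at most $10\kappa$.

Given $(\omega,t)$, draw $f_j(\xi)$ independently for all $j\in[N]$ and $\xi\in\Xi$. Use the strategy that relay $j$ would play in round $t$ after $t-1$ rounds of expected signal $\delta\xi$. Then $f$ is independent of $(s,\theta)$. Given $(\omega,t,s,\theta)$, the vector $(f_j(\xi_j(s,\theta)))_j$ has the law of the relays' actions. Moreover,
$$1-\Gamma(f)=\frac1N\sum_j\big(\mathbf 1[f_j(1)=-1]+\mathbf 1[f_j(-1)=1]\big).$$
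The test plans give $\mathbb E[1-\Gamma(f)]\le2\kappa$, so $\Pr[\Gamma(f)<1/2]\le4\kappa$.

By Lemma 6(b), decoding fails with probability at most $14\kappa+1/100<1/16$. ∎

Next we show that the targets cannot recover the whole message in time. The small noise $\nu\zeta$ prevents them from reading it in the low-order digits of their utilities.

**Lemma 9.** *With probability $1-o(1)$, every round $t\le T_0$ has an index $k$ with $\theta_k\beta_k(\bar z^{(t)})\le0$.*

*Proof.* The observation of target $i$ in round $t$ is equivalent to the number $\mathbb EF_i+\nu\zeta_i^{(t)}$. Here the expectation is over that round's mixed profile. Let $\varepsilon=n^{-7}$, and define three quantities from the profile:

- $w$ is the message given by Lemma 6(a);
- $k$ is the first index with $w_k\beta_k(\bar z^{(t)})\le0$, or $K$ if there is none;
- $r$ is $\Pr[\mathrm{Dec}=w]$, rounded down to a multiple of $\varepsilon$.

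Set
$$\widetilde F_i=r\;\mathbb E_z\Big[\sum_{l\le k}\lambda_l(w,z_{-i})\,w_lH_l(i)\Big].$$
Under the mixed profile, $(p,b)$ and $z$ are independent. Lemmas 6(a) and 7(b) therefore give $|\mathbb EF_i-\widetilde F_i|\le3\varepsilon$.

For $l<k$ we have $w_l=\operatorname{sgn}\beta_l(\bar z^{(t)})$. So all the $\widetilde F_i$ are determined by the targets' strategies and the *summary* $(r,k,w_k)$. There are at most $2K(n^7+1)\le n^8$ summaries.

Define an *ideal run* in which the targets observe $\widetilde F_i+\nu\zeta_i^{(t)}$ instead. Given $(\omega,s,\theta)$, the pilots and relays behave identically in both runs. Shifting a uniform variable on $[-\nu,\nu]$ by at most $3\varepsilon$ changes its law by at most $3\varepsilon/(2\nu)$ in total variation. Coupling round by round, the targets' observations in the two runs agree except with probability $3\varepsilon NT_0/(2\nu)=O(n^{-2})$.

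In the ideal run, fix $\omega$, $s$ and all the noise variables. The message $\theta$ remains uniform. By induction on $t$, the vector $\bar z^{(t)}$ is a function of the first $t-1$ summaries. Over all $t\le T_0$ and all $\theta$, it therefore takes at most $n^{8T_0}\le e^{8K/15}$ values.

If the conclusion fails in round $t$, then $\theta=(\operatorname{sgn}\beta_k(\bar z^{(t)}))_k$. This happens in some round with probability at most $e^{8K/15}2^{-K}=o(1)$. ∎

*Proof of Theorem 4.* Assume (5), and consider the forced run of the main plan. Put $z^*=\rho\sum_k\theta_kH_k$, so that $\beta_k(z^*)=\rho\theta_k$. Hoeffding's inequality gives
$$\Pr[\|z^*\|_\infty>1]\le2Ne^{-1/(2\rho^2K)}=2N/n^2.$$
By Lemma 8 and Markov's inequality, $\frac1{T_0}\sum_tP_t\ge3/4$ with probability at least $3/4$. So with probability at least $1/2$, this inequality, the bound $\|z^*\|_\infty\le1$ and the event of Lemma 9 all hold. Fix such a run.

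Compare target $i$ with the mixed strategy of mean $z_i^*$. Write $\mathbb E_t$ for expectation over the mixed profile of round $t$. Since $F_i$ does not depend on $z_i$,
$$\frac1N\sum_{\text{targets }i}\mathrm{Reg}_i^{T_0}\ \ge\ \frac12\sum_{t\le T_0}\Big(\mathbb E_t\Big[\frac1N\sum_i(z_i^*-z_i)F_i(\mathrm{Dec}(p,b),z)\Big]-2\nu\Big).$$

Lemmas 7(b) and 9 give $\mathbb E_t\sum_k\lambda_k(\theta,z)=1-o(1)$. By Lemma 7(a), the inner average thus has mean at least $\rho(1-\frac15-o(1))$ when the decoder outputs $\theta$. For any other output, including $\bot$, it is at least $-\rho(1+\frac15)$. Since $\nu=o(\rho)$,
$$\frac1N\sum_{\text{targets }i}\mathrm{Reg}_i^{T_0}\ \ge\ \frac\rho2\sum_{t\le T_0}\Big(2P_t-1-\frac15-o(1)\Big)\ \ge\ \frac{\rho T_0}8\ \ge\ \frac B{720}.$$

As $N>n/8$, we have $X\ge B/5760$ with probability at least $1/2$. Since $B\le C$, it follows that $\mathbb E[\min\{C/2,X\}]\ge B/11520$. This contradicts (5). ∎

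## 6 Conclusion and Discussion

A polynomial dependence on the number of players is part of the cost of corruption itself. It survives common knowledge of the game and shared randomness. Theorem 3 identifies two features that the construction needs: mixed deviations and private observations.

Three questions remain open. The first is the exact rate for $n^{1/4}\ll C\ll n$. The second is whether the effect persists when the deviator also has a bounded number of actions. The third is whether it persists when regret is measured only at a known horizon much longer than $n$, since our bound concerns an early round.

## Appendix A: Proof of Theorem 3(ii)

Let $W=A(\alpha\sqrt{n\log T}+\sqrt{\alpha C})$ for a large universal constant $A$, so that $W\ge1000\alpha$. Put $\eta=\alpha/W$. We omit the player index where possible. With $r^{(0)}=0$, define
$$r^{(t)}=\widetilde u^{(t)}-\langle\widehat x^{(t)},\widetilde u^{(t)}\rangle\mathbf 1,\qquad d^{(t)}=r^{(t)}-r^{(t-1)},$$
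$$b^{(t)}=W\mathbf 1-\sum_{s\le t}r^{(s)},\qquad y^{(t)}=b^{(t-1)}-r^{(t-1)}.$$
The algorithm suggests $\widehat x^{(t)}(a)\propto y^{(t)}(a)^{-\alpha-1}$, or the uniform strategy if some coordinate of $y^{(t)}$ is nonpositive.

We prove by induction that $b^{(t)}\ge W/e^2$ coordinatewise, for all players and all $t\le T$. This implies $\mathrm{Reg}_i^t\le W$. Assume the claim before round $t$, and let
$$E=\max_i\sum_{s\le t}\|d_i^{(s)}\|_\infty^2 .$$

**Potential.** Fix $s\le t$ and write $y=y^{(s)}$, so that $y\ge W/8$. The vectors $b^{(s-1)}$, $b^{(s)}$ and $y^{(s+1)}$ are within $6$ of $y$ in each coordinate. Over this range, powers with exponent at most $\alpha+2$ in absolute value differ from those of $y$ by a factor of at most $2$.

Let $\Phi^{(s)}=\sum_ab^{(s)}(a)^{-\alpha}$. Expand $\Phi^{(s)}$ and $\Phi^{(s-1)}$ to second order around $y$. The linear terms cancel because $\langle\widehat x^{(s)},r^{(s)}\rangle=0$, leaving
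$$\Phi^{(s)}-\Phi^{(s-1)}\le\alpha(\alpha+1)\sum_ay(a)^{-\alpha-2}\Big(d^{(s)}(a)^2-\tfrac14r^{(s-1)}(a)^2\Big).$$
Put $M_q=\sum_ay(a)^{-q}$. Hölder's inequality and $m^{1/(\alpha+1)}\le e$ give, for every $a$,
$$M_{\alpha+1}/M_\alpha\ge M_{\alpha+1}^{1/(\alpha+1)}/e\ge1/(e\,y(a)).$$
Dividing by $\Phi^{(s-1)}\in[M_\alpha/2,2M_\alpha]$ now yields
$$\log\frac{\Phi^{(s)}}{\Phi^{(s-1)}}\le256\,\eta^2\|d^{(s)}\|_\infty^2-\frac{v^{(s)}}{8e},\qquad v^{(s)}:=\alpha^2\sum_a\widehat x^{(s)}(a)\frac{r^{(s-1)}(a)^2}{y(a)^2}. \tag{6}$$
Since $b^{(t)}\le W+2T$, we have $\log(\Phi^{(t)}/\Phi^{(0)})\ge-\alpha\log(1+T)$. Summing (6) gives
$$\sum_{s\le t}v^{(s)}\lesssim\alpha\log T+\eta^2E.$$

**Movement.** We have $\widehat x^{(s+1)}(a)\propto\widehat x^{(s)}(a)f(a)$, where $f(a)=(y^{(s)}(a)/y^{(s+1)}(a))^{\alpha+1}\in[1/2,2]$. The identity $y^{(s)}-y^{(s+1)}=r^{(s-1)}+2d^{(s)}$ gives
$$|f(a)-1|\lesssim\alpha\big(|r^{(s-1)}(a)|+|d^{(s)}(a)|\big)/y(a).$$
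Bounding the KL divergence by the $\chi^2$ divergence,
$$\mathrm{KL}(\widehat x^{(s+1)}\,\|\,\widehat x^{(s)})\le4\sum_a\widehat x^{(s)}(a)(f(a)-1)^2\lesssim v^{(s)}+\eta^2\|d^{(s)}\|_\infty^2 .$$

**Closing the induction.** By definition,
$$\|d_i^{(s+1)}\|_\infty\le2\|\widetilde u_i^{(s+1)}-\widetilde u_i^{(s)}\|_\infty+\|\widehat x_i^{(s+1)}-\widehat x_i^{(s)}\|_1 .$$
Apply (2), Pinsker's inequality and the additivity of KL over products. For $s<t$, this gives
$$\|d_i^{(s+1)}\|_\infty^2\lesssim c^{(s)}+c^{(s+1)}+\sum_j\mathrm{KL}(\widehat x_j^{(s+1)}\,\|\,\widehat x_j^{(s)}).$$
Summing over $s$ yields $E\lesssim1+C+n\alpha\log T+n\eta^2E$.

Since $n\eta^2\lesssim A^{-2}$, the last term can be absorbed when $A$ is large. Thus $E\lesssim C+n\alpha\log T$, and so $\eta^2E\lesssim\alpha/A^2$. For large $A$, (6) then gives $\Phi^{(t)}\le e^\alpha\Phi^{(0)}\le e^{2\alpha}W^{-\alpha}$. Hence $b^{(t)}\ge W/e^2$. ∎
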